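# Variational Inequalities for Bregman Inverse Strongly Monotone Operators: A Rigidity Theorem and Generically Sharp Complexity Bounds in $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reich and Sabach stated that two projection algorithms solve systems of variational inequalities for Bregman inverse strongly monotone operators in reflexive Banach spaces. We show that, under their hypotheses and in dimension at least two, this statement holds if and only if the Legendre function is quadratic. We then ask what other methods can achieve. For a strongly convex function with Lipschitz gradient on $\mathbb R^d$, $d\ge3$, and a compact feasible set, a residual $\varepsilon$ can be reached with $O(\varepsilon^{2-d})$ operator evaluations for one inequality, and with $O(\varepsilon^{1-d})$ for a solvable system. Under a generic rank condition on two Hessians, and for a suitable feasible set, no deterministic method improves either order.

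*2020 Mathematics Subject Classification.* 47H05, 47J20, 47J25, 65Y20, 68Q17.

*Key words and phrases.* Bregman inverse strongly monotone operator, Bregman projection, Brouwer degree, Legendre function, oracle complexity, variational inequality.

## 1. Introduction

Throughout, $X$ is a real reflexive Banach space with dual $X^*$. The function $f:X\to\mathbb R$ is always *admissible*: it is Legendre, and on bounded sets it is bounded, uniformly Fréchet differentiable and totally convex. We call $f$ *quadratic* if $\nabla f$ is affine.

An operator $A:X\to X^*$ with $\operatorname{ran}(\nabla f-A)\subset\operatorname{ran}\nabla f$ has the *anti-resolvent* $A^f=(\nabla f)^{-1}\circ(\nabla f-A)$. Following Butnariu and Kassay [4], we call it *Bregman inverse strongly monotone* (BISM) if
$$\langle Ax-Ax',A^fx-A^fx'\rangle\ge0\qquad\forall x,x'\in X. \tag{1.1}$$
For a closed convex set $K$, write $VI(K,A)$ for the set of $x\in K$ such that $\langle Ax,z-x\rangle\ge0$ for all $z\in K$. Given BISM operators $A_1,\dots,A_N$ and closed convex sets $K_1,\dots,K_N$, put
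$$K=\bigcap_{i=1}^NK_i,\qquad V=\bigcap_{i=1}^NVI(K_i,A_i),\qquad T_i=\operatorname{proj}^f_{K_i}\circ A_i^f .$$

Reich and Sabach [14] propose two algorithms for finding a point of $V$. Starting from $x_0\in K$, let
$$C_n=\{z\in K: D_f(z,T_ix_n)\le D_f(z,x_n),\ i=1,\dots,N\},$$
$$Q_n=\{z\in K:\langle\nabla f(x_0)-\nabla f(x_n),z-x_n\rangle\le0\}.$$
The two algorithms are
$$x_{n+1}=\operatorname{proj}^f_{C_n\cap Q_n}(x_0) \tag{1.2}$$
and
$$x_{n+1}=\operatorname{proj}^f_{C_0\cap\dots\cap C_n}(x_0). \tag{1.3}$$
Corollaries 9 and 10 of [14] assert that both converge strongly to $\operatorname{proj}^f_V(x_0)$ whenever $V\ne\varnothing$.

The derivation uses the composition lemma [13, Lemma 2], which requires the two factors of $T_i$ to have a common fixed point. This means that $A_i$ has a zero in $K_i$, and that is not assumed. Theorem 1 shows that the gap cannot be filled: if $\dim X\ge2$, the two corollaries hold exactly when $f$ is quadratic. The two main theorems of [14] are not affected.

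Our main goal is to find how much of these corollaries can be recovered by *any* method. In $\mathbb R^d$, we count the evaluations that a deterministic method needs to find $x\in K$ with $\max_i|x-T_ix|\le\varepsilon$, when $K$ is compact and $V\neq\varnothing$. For $d\ge3$ and strongly convex $f$ with Lipschitz gradient, the orders are as follows.

| Class of problems | $N=1$ | $N\ge2$ |
|---|---|---|
| BISM, quadratic $f$ | $O(\log(1/\varepsilon))$ | $O(\log(1/\varepsilon))$ |
| **BISM, generic $C^2$ function $f$, worst $K$** | $\Theta(\varepsilon^{2-d})$ | $\Theta(\varepsilon^{1-d})$ |
| All $L$-Lipschitz self-mappings $T_i$ of a cube, $L$ large | $\Theta(\varepsilon^{1-d})$ | $\Theta(\varepsilon^{-d})$ |

The middle row is our result (Theorems 2 and 4). It shows that, for generic $f$, condition (1.1) saves exactly one dimension in comparison with Lipschitz continuity. The lower bounds also hold for $f=\frac1p\|\cdot\|_p^p$, $1<p<\infty$, $p\ne2$. They come from an exact embedding of Lipschitz fixed point problems of dimension $d-1$ into the curved boundary of $K$ (Theorem 3).

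The first row follows from classical cutting plane methods (*cf.* [8, 10]). In the last row, the case $N=1$ is due to Chen and Deng [5], who sharpened the bounds of Hirsch, Papadimitriou and Vavasis [7]; the case $N\ge2$ is elementary. Our upper bound borrows from [5] the idea of subdividing a cube and evaluating only on the cuts. The new point is that it suffices to evaluate where the cuts meet $\partial K$. Our embedding uses a change of basis from linear control theory [17].

Variational inequalities for BISM operators are studied further in [9]. Bùi and Combettes [3] prove convergence of Bregman forward-backward splitting under a different hypothesis, which includes monotonicity. Boundary optimality conditions are also used for a hardness reduction, with affine operators, in [1].

Section 2 collects the tools we need. Section 3 contains the rigidity theorem, Section 4 the upper bounds and Section 5 the embedding theorem. We apply the latter to lower bounds in Section 6 and to solution sets in Section 7.

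## 2. Preliminaries

**2.1. Some facts about BISM operators.** The Bregman distance is $D_f(z,x)=f(z)-f(x)-\langle\nabla f(x),z-x\rangle$. The Bregman projection $z=\operatorname{proj}^f_K(y)$ minimizes $D_f(\cdot,y)$ over $K$. It is characterized by $z\in K$ and
$$\langle\nabla f(z)-\nabla f(y),w-z\rangle\ge0\qquad\forall w\in K. \tag{2.1}$$
Consequently, the fixed point set $F(T_i)$ equals $VI(K_i,A_i)$ (*cf.* [14, Proposition 8]).

An operator $R:X\to X$ is *Bregman firmly nonexpansive* (BFNE) if
$$\langle\nabla f(Rx)-\nabla f(Rx'),Rx-Rx'\rangle\le\langle\nabla f(x)-\nabla f(x'),Rx-Rx'\rangle \tag{2.2}$$
for all $x,x'\in X$. Bregman projections are BFNE. Comparing (1.1) with (2.2), we see that the BISM operators are exactly the operators $A=\nabla f-\nabla f\circ R$ with $R$ BFNE, and then $A^f=R$.

**2.2. Some facts about finite-dimensional spaces.** On $\mathbb R^d$ we use the Euclidean norm $|\cdot|$, with closed balls $\mathbb B(x,\rho)$. Here $f$ is admissible if and only if it is differentiable and strictly convex. We call $f$ *regular* if there are $m>0$ and $\kappa\ge1$ such that, for all $x,x'$,
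$$\langle\nabla f(x)-\nabla f(x'),x-x'\rangle\ge m|x-x'|^2,\qquad|\nabla f(x)-\nabla f(x')|\le\kappa m|x-x'|. \tag{2.3}$$
In this case (2.2) shows that every BFNE operator is $\kappa$-Lipschitz.

**Proposition 1** (*cf.* [6]). *A closed half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.*

**Proposition 2.** *Let $P$ be a compact convex subset of a cube of side $s$ in $\mathbb R^j$, $j\ge1$. Every subset of $\partial P$ contains a $\delta$-net of itself with at most $c_j(1+s/\delta)^{j-1}$ points, where $c_j$ depends only on $j$.*

**Proof.** The nearest point projection onto $P$ is nonexpansive. It maps the boundary of the cube onto $\partial P$, as one sees by following outer normal rays. Thus $\partial P$ is covered by the stated number of sets of diameter at most $\delta$. Choose a point of the given subset in each of these sets that meets it. □

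**2.3. The model of computation.** Let $X=\mathbb R^d$ and let $K=\bigcap_iK_i$ be nonempty and compact. An *$\varepsilon$-solution* is a point $x\in K$ with $\max_i|x-T_ix|\le\varepsilon$.

A *method* knows $f$, the sets $K_i$ and $\varepsilon$. It adaptively and deterministically chooses pairs $(i,x)$ with $x\in\mathbb R^d$, and receives $A_ix$. This value also determines $A_i^fx$ and $T_ix$. Only these evaluations are counted.

We denote by $\nu_N(\varepsilon)$ the least worst-case number of evaluations with which a method finds an $\varepsilon$-solution of every BISM system with $V\ne\varnothing$. Constants in our estimates may depend on $d$, $N$, $f$ and the sets, but not on $\varepsilon$ or the operators. A BISM system is *consistent* if it agrees with all the answers received so far.

**2.4. Some facts about Lipschitz self-mappings of a cube.**

**Proposition 3.** *For each $k\ge1$ there are $L,c>0$ such that the following worst-case bounds hold for deterministic methods and all small $\varepsilon>0$.*

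*(i) Finding $u$ with $|u-Su|\le\varepsilon$ for every $L$-Lipschitz self-mapping $S$ of $[0,1]^k$ requires at least $c\varepsilon^{1-k}$ evaluations if $k\ge2$, and at least $c\log(1/\varepsilon)$ if $k=1$.*

*(ii) Finding $u$ with $\max_i|u-S_iu|\le\varepsilon$ for every pair $S_1,S_2$ of such mappings with a unique common fixed point requires at least $c\varepsilon^{-k}$ evaluations.*

**Proof.** For $k\ge2$, part (i) is the lower bound of Chen and Deng [5]. The other cases are standard adversary arguments. Put $h=3\varepsilon<1$, and let $z$ range over a $2h$-separated subset of the cube with at least $(2h)^{-k}$ points.

For $k=1$, let $Su-u$ be $z-u$ truncated to $[-h,h]$. A correct output satisfies $|u-z|<h$, so it identifies $z$. If $n$ candidates remain, one of the answers $Su-u=\pm h$ retains at least $(n-1)/2$ of them. This proves (i).

For (ii), let $p_1,p_2$ be opposite vertices of the cube, and put
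$$\mu(u)=\min\{h,|u-z|\},\qquad S_iu=u+\mu(u)(p_i-u).$$
These mappings are $(1+\sqrt k)$-Lipschitz, and $z$ is their only common fixed point. Since $\max_i|u-S_iu|\ge\mu(u)/2$, a correct output again identifies $z$. Answering as if $\mu=h$ excludes at most one candidate per evaluation. □

## 3. A Rigidity Theorem

The following lemma requires no second derivatives.

**Lemma 1.** *Suppose that $\dim X\ge2$ and $f$ is not quadratic. Then there are $x,x',y,y'\in X$ such that $a=\nabla f(x)-\nabla f(y)$ and $a'=\nabla f(x')-\nabla f(y')$ satisfy*
$$\langle a'-a,y'-y\rangle>0,\qquad\langle a,x'-x\rangle>0>\langle a',x'-x\rangle. \tag{3.1}$$

**Proof.** If $f$ were quadratic on every affine plane, each function $\langle\nabla f(\cdot),h\rangle$ would be affine on every line. Hence the restriction of $f$ to some affine plane is not quadratic. For points of this plane, (3.1) involves only that restriction, so we may assume that $X=\mathbb R^2$.

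By [16, Theorem 26.5], $\nabla f$ is a homeomorphism onto an open convex set $\Omega$. On $\Omega$, the conjugate $g=f^*$ is strictly convex and $\nabla g=(\nabla f)^{-1}$. For $\xi,v,w\in\mathbb R^2$, consider
$$\psi(\lambda)=\langle v,\nabla g(\xi+w+\lambda v)-\nabla g(\xi+\lambda v)\rangle \tag{3.2}$$
on the interval where it is defined.

**Claim 1.** *Some function of the form (3.2) has a zero without vanishing identically.*

Suppose not. Fix $\xi$ and $\rho>0$ with $\mathbb B(\xi,2\rho)\subset\Omega$. For $|v|,|w|\le\rho$, put
$$\Delta(v,w)=g(\xi+v+w)-g(\xi+v)-g(\xi+w)+g(\xi).$$
Let $|v|=\rho$. Strict convexity gives $\Delta(v,v)>0>\Delta(v,-v)$. Hence $\Delta(v,w)=0$ for some $w\ne\pm v$ with $|w|=\rho$.

The function $\lambda\mapsto\Delta(\lambda v,w)$ vanishes at $0$ and $1$, and its derivative is (3.2). By Rolle's theorem and our supposition, it vanishes on $[-1,1]$. The same reasoning in the second variable gives $\Delta(\lambda v,\mu w)=0$ for $|\lambda|,|\mu|\le1$. Thus
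$$g(\xi+\lambda v+\mu w)=g_1(\lambda)+g_2(\mu).$$

Repeat the construction with a vector $v'=\alpha v+\beta w$ of length $\rho$, where $\alpha\beta\ne0$. We obtain $w'=\alpha'v+\beta'w\ne0$ such that $\partial_{v'}\partial_{w'}g=0$ near $\xi$ in the sense of distributions. In other words,
$$\alpha\alpha'g_1''(\lambda)+\beta\beta'g_2''(\mu)=0.$$
At least one coefficient is nonzero. Since $g_1$ and $g_2$ are strictly convex, both are. Differentiation now gives $g_1'''=g_2'''=0$ near $0$.

So $g$ is a quadratic polynomial near each point of the connected set $\Omega$, and therefore on $\Omega$. Then $\nabla f$ is affine, a contradiction.

**Claim 2.** *There are points satisfying (3.1).*

Let $\psi(\lambda_0)=0\ne\psi(\lambda_1)$, and put
$$x=\nabla g(\xi+\lambda_0v),\qquad x'=\nabla g(\xi+w+\lambda_0v),\qquad b=(\lambda_0-\lambda_1)v.$$
Since $w\ne0$, we have $x\ne x'$. For $a,a'$ near $b$, define $y=\nabla g(\nabla f(x)-a)$ and $y'=\nabla g(\nabla f(x')-a')$. When $a=a'=b$, we have $\langle b,x'-x\rangle=0\ne\langle b,y'-y\rangle$.

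Take $a=b$ and $a'=(1+s)b$, with $s$ small and of the appropriate sign. Then the first inequality in (3.1) holds, and both $a$ and $a'$ annihilate $x'-x$. Finally, replace them with $a+\delta(x'-x)$ and $a'-\delta(x'-x)$ for a sufficiently small $\delta>0$. □

**Theorem 1.** *Let $\dim X\ge2$ and let $f$ be admissible.*

*(i) If $f$ is quadratic and $V\ne\varnothing$, then (1.2) and (1.3) converge strongly to $\operatorname{proj}^f_V(x_0)$.*

*(ii) If $f$ is not quadratic, there are a segment $K$, a point $x_0\in K$ and continuous BISM operators $A_1,A_2$ with the following properties.*

- *(a) The set $VI(K,A_1)$ is not convex. The function $D_f(\cdot,x_0)$ has a unique minimizer on it, but with $N=1$ neither algorithm converges to this minimizer.*
- *(b) With $N=2$ and $K_1=K_2=K$, the set $V$ is a singleton but $C_0=\varnothing$. Thus neither algorithm can perform its first step.*

**Proof.** In case (i), $2D_f(z,x)$ is the square of an equivalent Hilbert norm of $z-x$. Each $T_i$ is a product of two firmly nonexpansive operators for this norm. It is therefore averaged, and $I-T_i$ is demiclosed [2]. These facts supply the properties of $T_i$ that are needed in [14, Section 8], and the argument there applies. This is the Hilbert space situation of [12, 18].

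For (ii), take the points provided by Lemma 1.

**Claim 1.** *There is a continuous BISM operator $A_1$ with $A_1x=a$ and $A_1x'=a'$.*

Put $w=y'-y$ and
$$\varphi(\tau)=\langle\nabla f(y+\tau w)+a+\tau(a'-a),w\rangle,\qquad0\le\tau\le1.$$
This continuous function increases strictly from $\langle\nabla f(x),w\rangle$ to $\langle\nabla f(x'),w\rangle$. For $z\in X$, define $\tau(z)$ by requiring that $\varphi(\tau(z))$ be the point of $\varphi([0,1])$ nearest to $\langle\nabla f(z),w\rangle$. Set $Rz=y+\tau(z)w$. Then $R$ is continuous, $Rx=y$ and $Rx'=y'$.

If $\tau(z')>\tau(z)$, then
$$\langle\nabla f(z')-\nabla f(z),w\rangle\ge\varphi(\tau(z'))-\varphi(\tau(z))\ge\langle\nabla f(Rz')-\nabla f(Rz),w\rangle.$$
Multiplication by $\tau(z')-\tau(z)$ gives (2.2). So we may take $A_1=\nabla f-\nabla f\circ R$.

**Claim 2.** *Property (a) holds for $K=[x,x']$ and a suitable $x_0$.*

Write $z(t)=x+t(x'-x)$ and $G(t)=\langle A_1z(t),x'-x\rangle$. Since $G(0)>0>G(1)$, both endpoints of $K$ are solutions. For $0<t<1$, the point $z(t)$ is a solution exactly when $G(t)=0$. Let $t_*$ be the first zero of $G$. No $z(t)$ with $0<t<t_*$ is a solution, so $VI(K,A_1)$ is not convex.

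Choose $x_0=z(t_0)$ with $t_0\in(0,t_*)$ so close to $t_*$ that $D_f(z(t_*),x_0)<D_f(x,x_0)$. Then $z(t_*)$ is the unique minimizer of $D_f(\cdot,x_0)$ on $VI(K,A_1)$.

The point $T_1x_0$ minimizes $\langle A_1x_0,\cdot\rangle+D_f(\cdot,x_0)$ over $K$. As $G(t_0)>0$, its parameter is smaller than $t_0$. The function $D_f(\cdot,T_1x_0)-D_f(\cdot,x_0)$ is affine, negative at $T_1x_0$ and positive at $x_0$. Hence $C_0=z([0,t_1])$ for some $t_1<t_0$.

All later iterates of (1.3) lie in this set. The same is true of (1.2), because $Q_n=z([0,t_n])$ whenever $x_n=z(t_n)$ with $t_n<t_0$. Neither algorithm can converge to $z(t_*)$.

**Claim 3.** *Property (b) holds for $A_2=\nabla f-\nabla f(x')$.*

Here $A_2^f\equiv x'$, so $A_2$ is BISM, $T_2\equiv x'$ and $V=\{x'\}$. As in Claim 2, the inequality in $C_0$ corresponding to $T_2$ forces $t>t_0$. The one corresponding to $T_1$ forces $t<t_0$. Hence $C_0=\varnothing$. □

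## 4. Two Upper Bounds

In this section $f$ is regular on $\mathbb R^d$, $d\ge2$, the set $K$ is compact, and $0<\varepsilon<1/2$. Put $\delta=\varepsilon/(2\kappa^2)$. Each $T_i$ is $\kappa^2$-Lipschitz. Therefore
$$\text{every point of }K\text{ within distance }\delta\text{ of a point of }V\text{ is an }\varepsilon\text{-solution.} \tag{4.1}$$

We first deal with zeroes, using the method of centers of gravity [10].

**Lemma 2.** *With $O(\log(1/\varepsilon))$ evaluations one can either find an $\varepsilon$-solution or ensure that no consistent system has a common zero in $K$.*

**Proof.** Volumes and centroids are taken in the affine hull of $K$. Start with $P_0=K$, and evaluate all the operators at the centroid $x$ of $P_n$. If $x$ is not an $\varepsilon$-solution, choose $i$ with $|x-T_ix|>\varepsilon$, and put $a=A_ix$ and $y=A_i^fx$. Since $\operatorname{proj}^f_{K_i}$ fixes $x$, we have $|x-y|>\varepsilon/\kappa$. In particular, $a\ne0$.

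Let $z\in K$ be a common zero of a consistent system. Then (1.1) gives $\langle a,y-z\rangle\ge0$. By (2.3),
$$\langle a,x-z\rangle\ge\langle a,x-y\rangle\ge\kappa^{-1}|a||x-y|\ge\delta|a|. \tag{4.2}$$
If $a$ annihilates $K-K$, no such $z$ exists and we stop. Otherwise, let
$$P_{n+1}=\{w\in P_n:\langle a,w-x\rangle\le0\}.$$

By (4.2), each $P_n$ contains $K\cap\mathbb B(z,\delta)$. With $D=\max\{1,\operatorname{diam}K\}$, this set contains $z+(\delta/D)(K-z)$. Proposition 1 therefore gives $(\delta/D)^d\le(1-1/e)^n$. This inequality fails after $O(\log(1/\varepsilon))$ steps, and then no such $z$ exists. □

The next lemma shows that the set of consistent operators is always path connected.

**Lemma 3.** *Any two BISM operators $A_0,A_1$ on $\mathbb R^d$ can be joined by BISM operators $A_t$, $0\le t\le1$, such that $(t,x)\mapsto A_tx$ is continuous and $A_tx=A_0x$ whenever $A_0x=A_1x$.*

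**Proof.** We use Minty's parametrization [11]. By (1.1), for $j=0,1$ the assignment
$$A_j^fx+A_jx\mapsto A_j^fx-A_jx$$
is well defined and nonexpansive. By Kirszbraun's theorem it extends to a nonexpansive mapping $G_j:\mathbb R^d\to\mathbb R^d$. Put $G_t=(1-t)G_0+tG_1$. The set
$$\Gamma_t=\{(y,a):G_t(y+a)=y-a\}$$
is the graph of a maximal monotone operator. Its sum with $\nabla f$ is maximal monotone and strongly monotone, hence surjective [2]. Thus, for each $x$, exactly one pair $(y,a)\in\Gamma_t$ satisfies $\nabla f(y)+a=\nabla f(x)$. Define $A_tx=a$.

Monotonicity of $\Gamma_t$ gives (1.1). By uniqueness, we recover the given operators at $t=0,1$. If $A_0x=A_1x$, the pair $(A_0^fx,A_0x)$ lies in every $\Gamma_t$, so $A_tx=A_0x$.

It remains to check continuity. The points $b_t=G_t(0)/2$ are bounded and $(b_t,-b_t)\in\Gamma_t$. Strong monotonicity gives
$$m|y-b_t|\le|\nabla f(x)-\nabla f(b_t)+b_t|.$$
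Hence $(t,x)\mapsto(y,a)$ is locally bounded. Its graph is closed, so it is continuous. □

**Theorem 2.** *Let $f$ be regular on $\mathbb R^d$, $d\ge2$, and let $K$ be compact. Then*
$$\nu_1(\varepsilon)=O\big(\varepsilon^{2-d}+\log(1/\varepsilon)\big),\qquad\nu_N(\varepsilon)=O(\varepsilon^{1-d})\quad(N\ge2).$$

**Proof.** Apply Lemma 2, and suppose that it does not produce an $\varepsilon$-solution. A common solution in $\operatorname{int}K$ is a common zero. Hence every common solution of every consistent system lies in $\partial K$. Interiors and boundaries are taken in $\mathbb R^d$.

By Proposition 2, $\partial K$ has a $\delta$-net with $O(\varepsilon^{1-d})$ points. By (4.1), evaluating the operators on this net yields an $\varepsilon$-solution. This proves the second bound.

Now let $N=1$. Fix an open cube $U_0\supset K$ with sides parallel to the axes. Position it so that no hyperplane of its dyadic subdivisions supports $K$. This excludes only countably many translations in each coordinate. For an open dyadic subcube $U$, let $\Sigma(U)$ be the union of the boundaries of its $2^d$ children.

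**Claim 1.** *If $U$ has side $s$, then $\Sigma(U)\cap\partial K$ has a $\delta$-net with $O((1+s/\delta)^{d-2})$ points.*

Let $P$ be a facet of a child of $U$, and let $H$ be the hyperplane containing it. No point of $H\cap\partial K$ is interior to $H\cap K$ relative to $H$. Otherwise, a supporting hyperplane of $K$ at that point would equal $H$. Thus $P\cap\partial K$ lies in the boundary of $P\cap K$ relative to $H$. Apply Proposition 2 with $j=d-1$.

**Claim 2.** *Suppose that the operator has been evaluated on this net and no $\varepsilon$-solution has been found. Then, for each child $U'$ of $U$, the Brouwer degree*
$$\deg\big(I-\operatorname{proj}^f_K\circ\tilde A^f,\,U',\,0\big)$$
*is defined and has the same value for all consistent operators $\tilde A$.*

All solutions for $\tilde A$ lie in $\partial K$. By (4.1), applied to $\tilde A$, none lies in $\Sigma(U)\cap\partial K$. So the degree is defined. Lemma 3 joins any two consistent operators by a path of consistent operators. Homotopy invariance of the degree proves the claim.

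**Claim 3.** *The first bound holds.*

The degree on $U_0$ is $1$, because $T_1$ maps $\mathbb R^d$ into $K\subset U_0$. Suppose that we have found a cube $U_j$ of generation $j$ with nonzero degree. Evaluate the operator on the net of Claim 1, and stop if an $\varepsilon$-solution appears. Otherwise, by Claim 2, the answers determine the degrees on all the children. By additivity, one of these degrees is nonzero. Let $U_{j+1}$ be such a child.

After $J=O(\log(1/\varepsilon))$ steps, $\operatorname{diam}U_J\le\delta$. This cube contains a solution, so by (4.1) any point of $U_J\cap K$ is an $\varepsilon$-solution. The number of evaluations in these steps is at most a constant times
$$\sum_{j<J}\big(1+2^{-j}/\delta\big)^{d-2}=O\big(\varepsilon^{2-d}+\log(1/\varepsilon)\big).\qquad\square$$

**Remark 1.** If the operators have a common zero in $K$, Lemma 2 alone finds an $\varepsilon$-solution. If $f$ is quadratic, the lemma can be applied to the BISM operators with anti-resolvents $\frac12(I+T_i)$, whose common zeroes form $V$. This gives $\nu_N(\varepsilon)=O(\log(1/\varepsilon))$.

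## 5. An Embedding Theorem

Let $f$ be admissible on $\mathbb R^d$, not necessarily regular. For $1\le k\le d-1$, consider the following condition.

**(R$_k$)** There are points $\bar x,\bar y$ near which $f$ is $C^2$, with positive definite Hessians $H_1=\nabla^2f(\bar x)$ and $H_2=\nabla^2f(\bar y)$, such that the functionals
$$\bar a,\ \bar a\circ M,\ \dots,\ \bar a\circ M^k$$
are linearly independent. Here $\bar a=\nabla f(\bar x)-\nabla f(\bar y)$ and $M=H_2^{-1}H_1$.

For $k=d-1$, this is Kalman's observability condition for the pair $(M,\bar a)$; see [17].

**Theorem 3.** *Assume (R$_k$), let $L\ge1$ and put $E=[0,1]^k$. There are a compact convex set $K\subset\mathbb R^d$, a bi-Lipschitz embedding $\iota:E\to\partial K$, a mapping $\pi:\mathbb R^d\to E$ and a constant $C$ with the following property. To every $L$-Lipschitz mapping $S:E\to E$ there corresponds a BISM operator $A_S$ on $\mathbb R^d$ such that:*

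*(i) $A_Sx$ is determined by $x$ and the single value $S(\pi x)$;*

*(ii) $VI(K,A_S)=\iota(F(S))$;*

*(iii) $|\pi x-S(\pi x)|\le C\,|x-\operatorname{proj}^f_K(A_S^fx)|$ for all $x\in K$.*

The idea is to make the inner normal field of a paraboloid satisfy (1.1) strictly. Every point of the paraboloid is then a solution, and strictness leaves room for an arbitrary small Lipschitz perturbation.

**Proof.** Affine changes of variables preserve Bregman projections, the BISM property and variational inequalities. They change norms by bounded factors. We identify $\mathbb R^k$ with the span of $e_1,\dots,e_k$ and write $\mathbf e=e_{k+1}$.

**Claim 1.** *We may assume that $\bar x=0$, $\bar a=\mathbf e$ and*
$$\langle h,Mh\rangle\le-\tfrac12|h|^2\qquad\forall h\in\mathbb R^k. \tag{5.1}$$

By (R$_k$), there is $v$ with $\langle\bar a,M^jv\rangle=0$ for $0\le j<k$ and $\langle\bar a,M^kv\rangle=2^{-k}$. Put
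$$v_i=(2M+2I)^{i-1}v,\qquad1\le i\le k+1.$$
The number $\langle\bar a,M^jv_i\rangle$ is zero when $i+j\le k$ and nonzero when $i+j=k+1$. Hence the $v_i$ are linearly independent. Also, $\langle\bar a,v_{k+1}\rangle=1$.

Complete these vectors to a basis by vectors from $\ker\bar a$. Use this basis for coordinates, with origin $\bar x$. Then $\bar a=\mathbf e$ and $Me_i=-e_i+\frac12e_{i+1}$ for $i\le k$. The Cauchy–Schwarz inequality gives (5.1), proving the claim.

Fix $\sigma>0$ with $\sigma\|H_2^{-1}\|\le\frac14$. For $u,\gamma\in\mathbb R^k$ near $0$, define
$$\iota(u)=u+\tfrac\sigma2|u|^2\mathbf e,\qquad a(u,\gamma)=\mathbf e-\sigma u+\gamma,$$
$$y(u,\gamma)=(\nabla f)^{-1}\big(\nabla f(\iota(u))-a(u,\gamma)\big).$$
By the inverse function theorem, $y$ is well defined and $C^1$ near $(0,0)$, with $y(0,0)=\bar y$.

**Claim 2.** *There are $\beta>0$ and a matrix $W$ with $\langle Wz,z\rangle\ge\beta|z|^2$ for all $z\in\mathbb R^d$, such that the mappings*
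$$B(y)=\mathbf e+W(y-\bar y),\qquad\Psi(u,\gamma)=a(u,\gamma)-B(y(u,\gamma))$$
*satisfy $\Psi(0,0)=0$ and $\partial_u\Psi(0,0)=0$.*

The derivative $Y=\partial_uy(0,0)$ is given by $Yh=Mh+\sigma H_2^{-1}h$. By (5.1),
$$\langle-\sigma h,Yh\rangle\ge\tfrac\sigma4|h|^2\qquad\forall h\in\mathbb R^k.$$
Thus $Y$ is injective, and the rule $W(Yh)=-\sigma h$ gives a positive definite form $\langle Wz,z\rangle$ on $Y(\mathbb R^k)$. Let $W=\lambda I$ on the orthogonal complement. For $z\in Y(\mathbb R^k)$ and $z'$ in that complement,
$$\langle W(z+z'),z+z'\rangle=\langle Wz,z\rangle+\langle Wz,z'\rangle+\lambda|z'|^2.$$
This form is positive definite for large $\lambda$. Finally, $\Psi(0,0)=0$ and $\partial_u\Psi(0,0)h=-\sigma h-WYh=0$, proving the claim.

The mapping $\Phi=\nabla f+B$ is continuous and $\beta$-strongly monotone. It is therefore a bijection of $\mathbb R^d$ with a $\beta^{-1}$-Lipschitz inverse. Note that $\Phi(\bar y)=\nabla f(0)$. For a mapping $g:\mathbb R^d\to\mathbb R^d$, put
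$$Rx=\Phi^{-1}\big(\nabla f(x)-g(x)\big),\qquad Ax=\nabla f(x)-\nabla f(Rx)=B(Rx)+g(x). \tag{5.2}$$
Then $A$ satisfies the range condition and $A^f=R$.

**Claim 3.** *There are $\rho,\theta>0$ such that, if $g$ is $\theta$-Lipschitz and vanishes outside $\mathbb B(0,\rho)$, then $A$ is BISM. Moreover, on $\mathbb B(0,\rho)$ the operator $A$ satisfies $|Ax-\mathbf e|\le\frac12$ and is Lipschitz with a constant independent of $g$.*

Choose $\rho_1,m,\Lambda>0$ such that $f$ is $C^2$, with $mI\preceq\nabla^2f\preceq\Lambda I$, on $\mathbb B(0,\rho_1)$ and $\mathbb B(\bar y,\rho_1)$. Let $\rho\le\rho_1/2$ and $\theta\le\min\{1,m/4\}$. Then $|g|\le\theta\rho$.

On $\mathbb B(0,\rho)$, the mapping $R$ is $(\Lambda+1)/\beta$-Lipschitz and $|Rx-\bar y|\le(\Lambda+1)\rho/\beta$. By (5.2), a sufficiently small $\rho$ gives the last two assertions of the claim. It also gives $|Rx-\bar y|\le\rho_1/2$ on this ball.

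For any $x,x'$, formula (5.2) yields
$$\langle Ax-Ax',Rx-Rx'\rangle\ge\beta|Rx-Rx'|^2-|g(x)-g(x')|\,|Rx-Rx'|.$$
So it suffices to prove that
$$|g(x)-g(x')|\le\beta|Rx-Rx'|. \tag{5.3}$$
This is clear if both points lie outside $\mathbb B(0,\rho)$. Suppose that $|x|\le\rho$, and put $s=\min\{|x-x'|,\rho\}$. Then $|g(x)-g(x')|\le2\theta s$.

The initial piece of $[x,x']$ of length $s$ lies in $\mathbb B(0,\rho_1)$. Monotonicity of $\nabla f$ along the segment therefore gives $|\nabla f(x)-\nabla f(x')|\ge ms$. Hence
$$|\Phi(Rx)-\Phi(Rx')|\ge ms/2.$$
If $Rx'\in\mathbb B(\bar y,\rho_1)$, it follows that $|Rx-Rx'|\ge c_0s$, where $c_0=m/(2\Lambda+2\|W\|)\le1$. Otherwise, $|Rx-Rx'|\ge\rho_1/2\ge s\ge c_0s$. Thus (5.3) holds once $\theta\le\beta c_0/2$, and the claim is proved.

We now encode $S$. Conjugation by a dilation preserves Lipschitz constants, so we may replace $E$ with $[0,r]^k$ for any $r>0$ independent of $S$. Let $\pi$ be the nearest point projection of $\mathbb R^d$ onto this cube, and put
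$$K=\{u+t\mathbf e:u\in E,\ \tfrac\sigma2|u|^2\le t\le r\}.$$
Fix a Lipschitz function $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $\mathbb B(0,\rho/2)$ and vanishes outside $\mathbb B(0,\rho)$. Define
$$\gamma_S(u)=r(u-Su),\qquad g_S(x)=\chi(x)\,\Psi\big(\pi x,\gamma_S(\pi x)\big).$$
Let $A_S$ be the operator (5.2) with $g=g_S$.

**Claim 4.** *For sufficiently small $r$, every $A_S$ is BISM, satisfies (i), and*
$$A_S(\iota(u))=\mathbf e-\sigma u+r(u-Su)\qquad\forall u\in E. \tag{5.4}$$

The mapping $\gamma_S$ is bounded by $r^2\sqrt k$ and is $r(1+L)$-Lipschitz. Since $\Psi$ is $C^1$, Claim 2 shows that the supremum norm and the Lipschitz constant of $u\mapsto\Psi(u,\gamma_S(u))$ tend to zero with $r$, uniformly in $S$.

Fix $r$ so small that every $g_S$ is $\theta$-Lipschitz, $\sigma kr\le1$ and $K\subset\mathbb B(0,\rho/2)$. Then $\iota(E)\subset\partial K$, Claim 3 applies, and (i) holds by construction.

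For $x=\iota(u)$, write $a=a(u,\gamma_S(u))$ and $y=y(u,\gamma_S(u))$. Then
$$\nabla f(x)-g_S(x)=\nabla f(x)-a+B(y)=\Phi(y).$$
Hence $Rx=y$ and $A_Sx=a$, which is (5.4).

**Claim 5.** *Properties (ii) and (iii) hold.*

Suppose that $Su=u$. For $w=v+t\mathbf e\in K$, formula (5.4) gives
$$\langle A_S(\iota(u)),w-\iota(u)\rangle=t-\tfrac\sigma2|u|^2-\sigma\langle u,v-u\rangle\ge\tfrac\sigma2|v-u|^2\ge0.$$
Thus $\iota(F(S))\subset VI(K,A_S)$.

Now let $x\in K$, $z=\operatorname{proj}^f_K(A_S^fx)$ and $\eta=|x-z|$. By (2.1),
$$\langle A_Sx+\nabla f(z)-\nabla f(x),w-z\rangle\ge0\qquad\forall w\in K.$$
Both $A_S$ and $\nabla f$ are Lipschitz on $K$. So there is $c_1>0$, independent of $S$ and $x$, such that
$$\langle A_Sz,w-z\rangle\ge-c_1\eta|w-z|\qquad\forall w\in K. \tag{5.5}$$

Assume first that $c_1\eta<\frac12$. Since $\langle A_Sz,\mathbf e\rangle\ge\frac12$, inequality (5.5) shows that $z-s\mathbf e\notin K$ for all $s>0$. Hence $z=\iota(u)$ for some $u\in E$.

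Put $h=Su-u$, take $w=\iota(u+sh)$ in (5.5), and let $s\downarrow0$. The quotient $(w-z)/s$ tends to $h+\sigma\langle u,h\rangle\mathbf e$. This vector has norm at most $2|h|$, and by (5.4) its pairing with $A_Sz$ is $-r|h|^2$. Consequently,
$$|u-Su|\le2c_1\eta/r.$$
For $\eta=0$, this completes the proof of (ii). In general, $|\pi x-u|=|\pi x-\pi z|\le\eta$, so
$$|\pi x-S(\pi x)|\le(1+L+2c_1/r)\eta.$$
If $c_1\eta\ge\frac12$, then $|\pi x-S(\pi x)|\le2c_1\eta\operatorname{diam}E$. This proves (iii). □

## 6. Lower Bounds

**Theorem 4.** *Let $f$ be admissible on $\mathbb R^d$ and satisfy (R$_k$). There are a compact convex set $K$ and $c>0$ such that, with $K_1=\dots=K_N=K$ and for all small $\varepsilon>0$,*
$$\nu_1(\varepsilon)\ge\begin{cases}c\,\varepsilon^{1-k},&k\ge2,\\ c\log(1/\varepsilon),&k=1,\end{cases}\qquad\qquad\nu_N(\varepsilon)\ge c\,\varepsilon^{-k}\quad(N\ge2).$$
*The last bound holds even if $V$ is known to be a singleton.*

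**Proof.** Apply Theorem 3 with the constant $L$ of Proposition 3. Given a mapping $S$, run a method for variational inequalities on $A_S$. Given a pair $S_1,S_2$ with a unique common fixed point, run it on $A_{S_1},A_{S_2},\dots,A_{S_2}$.

By Theorem 3(ii) and, in the first case, Brouwer's theorem, these problems are solvable. In the second case $V$ is a singleton. By (i), each evaluation can be answered with one evaluation of a given mapping. By (iii), an $\varepsilon$-solution $x$ yields a point $\pi x$ with residual at most $C\varepsilon$. The bounds now follow from Proposition 3. □

We next verify the rank condition in several cases.

**Proposition 4.** *Let $d\ge2$.*

*(i) Let $f(x)=\sum_{i=1}^d\phi(x_i)$, where $\phi$ is differentiable and strictly convex. If $\phi''$ exists and is continuous, positive and nonconstant on some open interval, then (R$_{d-1}$) holds.*

*(ii) Among the regular $C^2$ functions, with the topology of $C^2$ convergence on compact sets, those satisfying (R$_{d-1}$) form an open dense set.*

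*(iii) Every regular $C^2$ function that is not quadratic satisfies (R$_1$).*

**Proof.** By Vandermonde's determinant, (R$_{d-1}$) holds if $M$ has $d$ distinct eigenvalues and $\bar a$ annihilates no eigenvector.

(i) Choose $t_0,\dots,t_d$ in the interval with distinct values of $\phi''$. Take $\bar x=(t_1,\dots,t_d)$ and $\bar y=(t_0,\dots,t_0)$. Then $M$ is diagonal with distinct entries, and no coordinate of $\bar a$ vanishes.

(ii) Openness follows from continuity of the determinant. For density, fix $\bar x\ne\bar y$, so that $\bar a\ne0$. With $\bar a$ and $H_2$ fixed, the determinant of the functionals in (R$_{d-1}$) is a polynomial in the symmetric matrix $H_1$.

This polynomial is not identically zero. Indeed, choose an $H_2$-orthonormal basis with no vector in $\ker\bar a$, and let $H_1$ be diagonal with distinct entries in that basis. Hence the polynomial is nonzero at $\nabla^2f(\bar x)+Z$ for some arbitrarily small symmetric matrices $Z$. Add to $f$ the function $\frac12\chi(x)\langle Z(x-\bar x),x-\bar x\rangle$, where $\chi$ is smooth, has compact support, equals $1$ near $\bar x$ and vanishes near $\bar y$. For small such $Z$, the result is regular and satisfies (R$_{d-1}$).

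(iii) If (R$_1$) fails, then $H_1^{-1}\bar a$ and $H_2^{-1}\bar a$ are parallel for all $\bar x\ne\bar y$. Thus the derivative of $(\nabla f)^{-1}$ along any line has constant direction. So this bijection of $\mathbb R^d$ maps lines into lines. By the fundamental theorem of affine geometry, it is affine. □

Combining Theorems 2 and 4 with Proposition 4 and Remark 1 gives the following results.

**Corollary 1.** *Let $f$ be regular on $\mathbb R^d$, $d\ge2$, and satisfy (R$_{d-1}$). This includes an open dense set of regular $C^2$ functions, and every nonquadratic regular $C^2$ function of the form $\sum_i\phi(x_i)$. For a suitable compact convex set $K=K_1=\dots=K_N$,*
$$\nu_1(\varepsilon)=\begin{cases}\Theta(\varepsilon^{2-d}),&d\ge3,\\ \Theta(\log(1/\varepsilon)),&d=2,\end{cases}\qquad\qquad\nu_N(\varepsilon)=\Theta(\varepsilon^{1-d})\quad(N\ge2).$$
*No compact feasible set gives a larger order.*

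**Corollary 2.** *Let $f$ be a regular $C^2$ function on $\mathbb R^d$, $d\ge2$, and let $N\ge2$. If $f$ is quadratic, then $\nu_N(\varepsilon)=O(\log(1/\varepsilon))$ for every compact feasible set. Otherwise, $\nu_N(\varepsilon)=\Omega(1/\varepsilon)$ for some compact feasible set.*

**Corollary 3.** *Let $1<p<\infty$, $p\ne2$, and let $f=\frac1p\|\cdot\|_p^p$ on $\mathbb R^d$, $d\ge2$. Then the lower bounds of Theorem 4 hold with $k=d-1$.*

**Remark 2.** The function in Corollary 3 is not regular, and we do not claim the matching upper bounds for it. We also leave open the exact order for nonquadratic functions that fail (R$_{d-1}$).

## 7. Solution Sets

The loss of one dimension also appears in the possible shapes of the solution set.

**Corollary 4.** *Let $f$ be admissible on $\mathbb R^d$, $d\ge2$, and satisfy (R$_{d-1}$). Every nonempty compact subset of $\mathbb R^{d-1}$ is bi-Lipschitz homeomorphic to $VI(K,A)$ for some compact convex $K\subset\mathbb R^d$ and some BISM operator $A$. The corresponding statement for compact subsets of $\mathbb R^d$ is false.*

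**Proof.** After a similarity, the given set $Z$ lies in $E=[0,1]^{d-1}$. Fix $z_0\in Z$ and, following Robbins [15], put
$$Su=u+\frac{\operatorname{dist}(u,Z)}{\operatorname{diam}E}\,(z_0-u).$$
This is a $2$-Lipschitz self-mapping of $E$ with $F(S)=Z$. The first assertion follows from Theorem 3(ii).

For any BISM operator $A$, we have
$$A^{-1}(0)=\{z:\langle Ax,A^fx-z\rangle\ge0\ \ \forall x\}.$$
One inclusion follows from (1.1). For the other, take $x=z$ and use the strict monotonicity of $\nabla f$. Thus $A^{-1}(0)$ is convex.

The interior of $VI(K,A)$ equals that of $K\cap A^{-1}(0)$, so it is convex too. By invariance of domain, $VI(K,A)$ cannot be homeomorphic to the union of two disjoint closed $d$-dimensional balls. □
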